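# Amplification by Shuffling Beyond the Local Model: Anonymity for Overlapping Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistics concern small groups of people, such as pairs in contact or cohorts whose values are summed, and each person belongs to many such groups. We determine how much privacy is gained by giving everyone a random pseudonym. Amplification by shuffling answers this question for disjoint groups. We show that arbitrary overlap costs only a constant factor.

Say that an adaptive algorithm has width $r$ if each of its releases, given the earlier ones, is sensitive to at most $r$ of its $n$ users. If such an algorithm is $(\varepsilon_0,\delta_0)$-differentially private and $e^{\varepsilon_0}r\log(1/\delta)\le n/100$, then one secret permutation of the users makes it $(\varepsilon,\delta+20\delta_0)$-differentially private, with
$$\varepsilon=6(1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\,r\log(1/\delta)/n}.$$
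This rate is optimal. For an arbitrary family of permitted groups, we identify the quantity that replaces $n/r$. The results also apply to relational data. In particular, we find the sharp noise threshold at which flipping the edges of a graph and erasing its vertex names gives node differential privacy.

## 1 Introduction

A measurement often involves several people at once. A contact log has an entry for each pair, and a secure aggregator reports a sum for each cohort. Training with banded correlated noise publishes combinations of the gradients in a sliding window. In each case one person appears in many releases, with different partners each time.

An operator can protect such data by adding noise and by replacing names with random pseudonyms. Differential privacy [DMNS06] measures the value of the noise. The value of the pseudonyms has mainly been understood in the local model, where each report comes from one person. There, Erlingsson, Feldman, Mironov, Raghunathan, Talwar and Thakurta [EFM+19] proved that a random permutation of $n$ users reduces the privacy parameter by a factor of about $\sqrt n$. They observed that their proof also covers disjoint batches of users.

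Overlap appears to be a serious obstacle. Pseudonyms must persist if the releases are to fit together, and each release leaks some information about who holds them. Identifying one person then helps to identify that person's partners. This is how anonymized networks have been attacked [BDK07, NS09].

We show that once the noise provides a weak privacy guarantee, this cascade does essentially no harm. Up to a constant factor, releases about overlapping groups of size $r$ gain as much from anonymity as the reports of $n/r$ separate users.

### 1.1 Background and related work

**Amplification in the local model.** The formal study of shuffling began with [EFM+19] and Cheu et al. [CSU+19], following the Prochlo system [BEM+17]. Balle et al. [BBGN19] improved the bounds. Feldman, McMillan and Talwar [FMT21, FMT23] obtained the optimal rate $O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\big)$, and Takagi and Liew [TL26] treat randomizers beyond pure privacy. These improvements decompose each user's report into a mixture. When releases overlap, there is no separate report to decompose.

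**Overlapping releases.** The closest result we know is due to Choquette-Choo et al. [CGST24], who analyze the non-adaptive binary tree mechanism under shuffling. It concerns Gaussian noise on one family of nested sets, and neither their theorem nor ours implies the other. Later work on correlated noise [CGH+25] assigns users to batches independently, partly to avoid the dependence that a permutation creates.

**Anonymized graphs.** Node privacy [KNRS13] protects all the edges at a vertex together. Imola, Murakami and Chaudhuri [IMC22] use shuffling to count subgraphs under the weaker edge privacy, by arranging messages so that the local theorem applies. Work on graph matching, such as [WXY22], determines when the labels of a random graph can be recovered from a noisy copy. It does not give a privacy guarantee for every graph.

### 1.2 Our contributions

**Amplification for every algorithm of bounded width.** Theorem 3 proves the bound in the abstract. The groups and the mechanisms may be chosen adaptively, over any number of rounds. The only privacy hypothesis concerns the complete transcript. For $r=1$ the theorem recovers the rate of [FMT21]. For overlapping groups, we know of no earlier general amplification bound, even when $r=2$.

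**The crowd size of an access pattern.** To each family $\mathcal H$ of permitted groups we attach a number $m(\mathcal H)$, defined by a convex program. Shuffling amplifies privacy by a factor of order $\sqrt{m(\mathcal H)}$. Theorem 8 shows that this factor is exact up to absolute constants for every $\mathcal H$, when the budget is stated in Rényi privacy and the attacker is measured by advantage.

**Anonymized noisy graphs.** Apply randomized response to every pair of vertices. Theorem 10 shows that erasing the names subtracts about $\log n$ from the node-privacy parameter needed to reach a small $\varepsilon$, and no more. This gives a sharp threshold. On one side the anonymized graph has $\varepsilon=n^{-\Omega(1)}$, and on the other it has $\varepsilon=\Omega(\log n)$. On the private side, the release still approximates every cut within $O(n^2/\sqrt{\log n})$.

**Origins of the proof.** Our starting point is the single random swap of [EFM+19], together with its variant, a single random replacement [BKM+20]. We make this into a reduction that holds for all algorithms. As in [BBGN19], the remaining task is to control an average of likelihood ratios. Our ratios are dependent, and we handle them with a martingale form of Finner's inequality [Fin92]. For functions of independent variables, the corresponding tail bound is the read-$k$ inequality of Gavinsky et al. [GLSS15].

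### 1.3 Organization of the paper

Section 2 fixes definitions. Section 3 proves the amplification theorem and its optimality, and derives a lower bound on accuracy. Section 4 treats graphs, and Section 5 discusses limitations and open questions.

## 2 Technical Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $z_{1:t}=(z_1,\dots,z_t)$ and $x_+=\max(x,0)$. Logarithms are natural. Output spaces are standard Borel, and all maps are measurable.

**Datasets.** Fix an arity $k\ge1$. A *dataset* on a finite set of people assigns a value from a fixed domain to each $k$-element subset. For $k=1$ this is a list of records, and for $k=2$ with binary values it is a graph. The upper bounds of Section 3 apply without change to ordered tuples and to several tables of different arities.

Algorithms take datasets on $[n]$, whose elements we call *seats*. Two datasets are *adjacent at seat $i$* if they agree on every subset that does not contain $i$. For graphs this is node adjacency.

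Let $U$ be a dataset on any set of people. A *seating* is an injective map $a$ from $[n]$ into that set. It induces the dataset $U_a$ on $[n]$ given by $U_a[e]=U[a(e)]$.

**Definition 1 (Differential privacy).** An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two adjacent datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Equivalently, their densities satisfy $\int(p-e^\varepsilon p')_+\le\delta$.

The *advantage* of an algorithm is the supremum of the total variation distance between such $P$ and $P'$. The algorithm is $(2,\rho)$-Rényi DP [Mir17] if $\chi^2(P\|P')\le e^\rho-1$ for all such pairs.

**Tail bounds.** We use three standard facts. See [BLM13, Chapter 2] for the first two and [Fel68, Chapter VII] for the third.

- **(F1)** Let $\xi\in[-\alpha,\beta]$ have mean zero, where $0<\alpha\le\beta$. Then $\log\mathbb E e^{y\xi}\le y^2(\alpha+\beta)^2/8$ for all $y$. For $|y|<3/\beta$, also $\log\mathbb E e^{y\xi}\le\frac{\alpha\beta y^2}{2(1-\beta|y|/3)}$.
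- **(F2)** Let $\omega\ge0$, and suppose $\log\mathbb E e^{\lambda Z}\le\frac{\sigma^2\lambda^2}{2(1-\omega\lambda)}$ whenever $\lambda>0$ and $\omega\lambda<1$. Then $\Pr[Z>\sigma\sqrt{2s}+\omega s]\le e^{-s}$ for all $s>0$.
- **(F3)** Let $Z$ be a standardized binomial variable with $d$ trials and success probability bounded away from $0$ and $1$. If $x\to\infty$ and $x=o(d^{1/6})$, then $\Pr[Z>x]=\exp(-(1+o(1))x^2/2)$.

## 3 Privacy Amplification for Overlapping Releases

We consider algorithms that publish a finite sequence of releases.

> **Algorithm 1** ($\mathcal A$): Adaptive releases
>
> **Input:** a dataset $D$ on $[n]$.
> 1. For $t=1,\dots,T$, draw $z_t\sim\mathcal A_t(z_{1:t-1};D)$ using fresh randomness.
> 2. Return the transcript $z_{1:T}$.

> **Algorithm 2** ($\mathcal A^{\mathrm{sh}}$): Adaptive releases after one shuffle
>
> **Input:** a dataset $D$ on $[n]$.
> 1. Draw a secret, uniformly random permutation $\pi$ of $[n]$.
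> 2. Return $\mathcal A(D_\pi)$.

**Definition 2 (Access pattern and width).** An *access pattern* is a family $\mathcal H$ of subsets of $[n]$ whose union is $[n]$. The algorithm $\mathcal A$ *follows* $\mathcal H$ if, for every $t$, $z_{1:t-1}$ and $D$, there is a set $S_t\in\mathcal H$ such that
$$\mathcal A_t(z_{1:t-1};D')=\mathcal A_t(z_{1:t-1};D)\quad\text{whenever $D'$ is adjacent to $D$ at a seat outside $S_t$.}$$
It has *width $r$*, where $1\le r\le n$, if it follows the family of all sets of size at most $r$.

In the typical case, step $t$ chooses $S_t$ from the public history and reads only the data within $S_t$. Local protocols have width $1$. Independent noisy reports about pairs have width $2$, and noisy sums over cohorts of size $r$ have width $r$. The definition also allows $S_t$ to depend on $D$, so a step may use the records it has read to decide which one to read next.

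A *packing* of $\mathcal H$ is a vector $w\in(0,1]^n$ with $\sum_{i\in S}w_i\le1$ for all $S\in\mathcal H$. Define the *crowd size*
$$m(\mathcal H)=\max_{w\text{ a packing}}\ \frac{n^2}{\sum_i 1/w_i}.\tag{1}$$
The maximum is attained, since the objective tends to zero when any $w_i$ does. For width $r$, the optimal packing is $w_i=1/r$ and $m=n/r$. For a partition into blocks of sizes $n_j$, we get $m=n^2/\sum_j n_j^2$.

**Theorem 3 (Amplification with overlap).** Let $\mathcal A$ be $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0>0$, and let $0<\delta\le1/e$. Then $\mathcal A^{\mathrm{sh}}$ is $(\varepsilon,\delta+20\delta_0)$-DP in each of the following cases.

(a) $\mathcal A$ has width $r$, $\;e^{\varepsilon_0}r\log(1/\delta)\le n/100$, and
$$\varepsilon=6(1-e^{-\varepsilon_0})\sqrt{\frac{e^{\varepsilon_0}\,r\log(1/\delta)}{n}}.$$

(b) $\mathcal A$ follows $\mathcal H$, and
$$\varepsilon=6\sinh(\varepsilon_0)\sqrt{\frac{\log(1/\delta)}{m(\mathcal H)}}\le0.6.$$

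If $\delta_0=0$, the conclusion holds with $\varepsilon/2$ in place of $\varepsilon$.

One might try to sort the groups into layers of disjoint sets, amplify each layer, and compose. That argument needs a fresh permutation for each layer. It also needs a privacy budget for each layer, which the hypothesis does not supply.

Instead we fix the entire seating and add one person, who takes over a random seat. The next theorem shows that it suffices to hide this replacement. The extra person will be the target of the attack, carrying the target's alternative data.

Let $U$ be a dataset on $n+1$ people, and let $a$ be a seating. Let $a^i$ be the seating obtained by giving seat $i$ to the person whom $a$ leaves out. Write $P_a$ for the law of $\mathcal A(U_a)$, and put
$$\bar P_a=\frac1n\sum_{i=1}^nP_{a^i}.$$

**Theorem 4 (Reduction to one replacement).** Let $\mathcal A$ be any algorithm, and let $0\le\eta<1$ and $\zeta\ge0$. Suppose that for all $U$, all $a$ and all events $E$,
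$$|\bar P_a(E)-P_a(E)|\le\eta P_a(E)+\zeta.\tag{2}$$
Then $\mathcal A^{\mathrm{sh}}$ is $\big(\log\frac{1+\eta}{1-\eta},\frac{2\zeta}{1-\eta}\big)$-DP.

*Proof.* Let $D,D'$ be adjacent at some seat, and let $Q,Q'$ be the laws of $\mathcal A^{\mathrm{sh}}$ on them. Form $U$ from the other $n-1$ people and two further people $v,v'$. Give $v$ the data of the differing seat in $D$, and give $v'$ its data in $D'$. Subsets that contain both $v$ and $v'$ receive arbitrary values.

Then $Q$ is the average of $P_a$ over the $n!$ seatings that omit $v'$, and $Q'$ is the average over those that omit $v$. Let $M$ be the average over all $(n+1)!$ seatings.

A seating that includes $v'$ equals $a^i$ for exactly one pair $(a,i)$ in which $a$ omits $v'$. Indeed, $i$ must be the seat of $v'$, and $a$ must give that seat to the person currently left out. Hence
$$M=\frac1{n+1}Q+\frac n{n+1}\,\mathbb E_a\bar P_a,$$
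where $a$ is uniform among the seatings that omit $v'$. Averaging (2) gives $|M(E)-Q(E)|\le\eta Q(E)+\zeta$.

The same argument applies to $Q'$, with the same $M$. Therefore
$$(1-\eta)Q(E)-\zeta\le M(E)\le(1+\eta)Q'(E)+\zeta,$$
which is the claim. ∎

We now establish (2). Suppose that $\mathcal A$ follows $\mathcal H$. Fix $U$ and $a$, and abbreviate $P=P_a$ and $P_i=P_{a^i}$. The datasets $U_a$ and $U_{a^i}$ are adjacent at seat $i$.

Expectations and martingales below refer to $P$ and to the filtration $\mathcal F_t$ generated by $z_{1:t}$. Let $S_t$ be the set that Definition 2 gives for the fixed dataset $U_a$. It is $\mathcal F_{t-1}$-measurable.

Call an adapted process $X$ *tied to seat $i$* if $X_t=X_{t-1}$ almost surely on the event $\{i\notin S_t\}$, for every $t$. This event belongs to $\mathcal F_{t-1}$. Consequently, both parts of the Doob decomposition of an integrable tied process are tied.

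Take conditional densities of the $n+1$ relevant kernels at each step with respect to their average, using equal densities where the kernels agree. Their products give densities $p,p_i$ for the transcript laws $P,P_i$. Let $L_{i,t}$ be the product of the first $t$ conditional density ratios of $P_i$ to $P$.

The process $L_i$ starts at $1$ and is tied to seat $i$. It is a nonnegative supermartingale, and it is a martingale when $P_i\ll P$. Under pure privacy it stays in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Under approximate privacy we need a bounded substitute that is still tied to the same seat.

**Lemma 5 (Bounded substitutes).** Suppose $\mathcal A$ is $(\varepsilon_0,\delta_0)$-DP, and put $u=e^{\varepsilon_0}>1$ and $\ell=1/u$. For each $i$ there is a martingale $N_i$, starting at $1$ and tied to seat $i$, such that
$$-2(1-\ell)\le N_{i,t}-1\le2(u-1)\quad\text{for all }t,$$
and
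$$\big|P_i(E)-\mathbb E[N_{i,T}\mathbf 1_E]\big|\le7\delta_0\quad\text{for all events }E.$$
If $\delta_0=0$, we may take $N_i=L_i$, which lies in $[\ell,u]$.

*Proof.* The last claim is immediate. For the rest, drop the index $i$ from the processes.

The process $X_t=\min(L_t,u)$ is a supermartingale starting at $1$. The process $Y_t=(\ell-L_t)_+$ is a submartingale starting at $0$. Their Doob decompositions give predictable, nondecreasing processes $A,B$, starting at $0$, such that $X+A$ and $Y-B$ are martingales. By privacy in the two directions,
$$\mathbb EA_T=1-\mathbb EX_T=\int(p_i-up)_+\le\delta_0,\qquad \mathbb EB_T=\mathbb EY_T=\int(\ell p-p_i)_+\le\ell\delta_0.$$

The sum $K=X+Y$ is $L$ clipped to $[\ell,u]$. For every event $E$,
$$\big|P_i(E)-\mathbb E[K_T\mathbf 1_E]\big|=\Big|\int_E(p_i-up)_+-\int_E(\ell p-p_i)_+\Big|\le\delta_0.\tag{3}$$

Put $R=A+uB$, so that $\mathbb ER_T\le2\delta_0$, and let
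$$\tau=\max\{0\le t\le T:R_t\le u-1\}.$$
Since $R$ is predictable and nondecreasing, $\{\tau\ge t\}=\{R_t\le u-1\}$ belongs to $\mathcal F_{t-1}$. Thus $\tau$ is a stopping time. Let $N$ be the martingale $K+A-B$ stopped at $\tau$. It starts at $1$ and is tied to seat $i$.

Up to time $\tau$ we have $0\le A\le u-1$ and $0\le B\le(u-1)/u=1-\ell$. This gives the stated range of $N$.

If $\tau=T$, then $|N_T-K_T|=|A_T-B_T|\le R_T$. If $\tau<T$, the ranges of $N$ and $K$ give $|N_T-K_T|\le3(u-1)<3R_T$. Hence $\mathbb E|N_T-K_T|\le6\delta_0$, and (3) completes the proof. ∎

Every two of these martingales may be dependent, as happens when each pair of seats shares a release. Their average nevertheless concentrates, because only a few of them move at each step.

**Lemma 6 (An adaptive Finner inequality).** Let $N_1,\dots,N_n$ be martingales that start at $1$ and lie in $[1-\alpha,1+\beta]$, where $\alpha,\beta>0$. Suppose each $N_i$ is tied to seat $i$. Put $Z=\frac1n\sum_iN_{i,T}-1$, and let $\xi$ be the mean-zero variable with values in $\{-\alpha,\beta\}$. Then for every packing $w$ of $\mathcal H$ and every real $\lambda$,
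$$\log\mathbb Ee^{\lambda Z}\le\sum_{i=1}^nw_i\log\mathbb E\exp\Big(\frac{\lambda\xi}{nw_i}\Big).$$

*Proof.* Let $h_i$ be the affine function that agrees with $x\mapsto\exp\big(\lambda(x-1)/(nw_i)\big)$ at $1-\alpha$ and $1+\beta$. By convexity, $h_i$ is at least this exponential on the interval, and in particular it is positive there. Also $h_i(1)=\mathbb E\exp(\lambda\xi/(nw_i))$. Define
$$G_t=\prod_{i=1}^nh_i(N_{i,t})^{w_i}.$$

Fix $t$ and put $q_i=h_i(N_{i,t})/h_i(N_{i,t-1})$. Because $h_i$ is affine, $\mathbb E[q_i\mid\mathcal F_{t-1}]=1$. Because $N_i$ is tied, $q_i=1$ for $i\notin S_t$. The weights in $S_t$ sum to at most $1$, so the weighted arithmetic–geometric mean inequality gives
$$\frac{G_t}{G_{t-1}}=\prod_{i\in S_t}q_i^{w_i}\le1+\sum_{i\in S_t}w_i(q_i-1).$$
The right side has conditional mean $1$, so $G$ is a supermartingale. Therefore $\mathbb Ee^{\lambda Z}\le\mathbb EG_T\le G_0$. ∎

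*Proof of Theorem 3.* Apply Lemma 6 to the martingales of Lemma 5, with $\alpha=2(1-\ell)$ and $\beta=2(u-1)=u\alpha$. By (F1), both $Z$ and $-Z$ satisfy the hypothesis of (F2), with the following parameters.

- In case (a), take $w_i=1/r$ and use the second bound in (F1). This gives $\sigma^2=u\alpha^2r/n$ and $\omega=u\alpha r/(3n)$.
- In case (b), take an optimal packing and use the first bound in (F1). Since $\alpha+\beta=4\sinh\varepsilon_0$, this gives $\sigma^2=4\sinh^2(\varepsilon_0)/m(\mathcal H)$ and $\omega=0$.

Put $f(s)=\sigma\sqrt{2s}+\omega s$, $\;s_0=\log(1/\delta)\ge1$, and $\eta=f(s_0)$. In case (a), write $\gamma=urs_0/n\le1/100$. Then
$$\eta=\alpha\big(\sqrt{2\gamma}+\gamma/3\big)\le2.9(1-\ell)\sqrt\gamma.$$
In case (b), $\eta=\sqrt8\,\sinh(\varepsilon_0)\sqrt{s_0/m(\mathcal H)}$. In both cases,
$$\eta\le2.9\,\varepsilon/6\le0.29.$$

The function $f$ is concave and vanishes at $0$. Integrating the tail bound (F2) therefore gives
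$$\mathbb E(\pm Z-\eta)_+\le\int_{s_0}^\infty e^{-s}f'(s)\,ds\le\delta f'(s_0)\le\eta\delta.$$
So $|\mathbb E[Z\mathbf 1_E]|\le\eta P(E)+\eta\delta$ for every event $E$. By Lemma 5, condition (2) holds with $\zeta=\eta\delta+7\delta_0$. Neither $\eta$ nor $\zeta$ depends on $U$ or $a$, so Theorem 4 applies.

Finally, for $\eta\le0.29$,
$$\log\frac{1+\eta}{1-\eta}\le2.06\,\eta\le\varepsilon,\qquad\frac{2\zeta}{1-\eta}\le\frac{0.58\,\delta+14\,\delta_0}{0.71}\le\delta+20\delta_0.$$
If $\delta_0=0$, Lemma 5 lets us halve $\alpha$ and $\beta$, which halves $\eta$. ∎

**Remark 1.** Width concerns the law of a release given the *public* history. Secrets passed between groups can defeat amplification. Seat the users on a cycle, and let seat $i$ publish $x_i+s_i-s_{i-1}$ modulo a large integer, where the $s_i$ are independent uniform secrets. Let one seat also add discrete Laplace noise. The transcript is uniform subject to a noisy total, so shuffling changes nothing. Each message is computed by two neighbors, but the width is $n$, since the law of the last message given the others depends on every record.

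### 3.1 Optimality

We first show that Theorem 3(a) is within a factor $3+o(1)$ of optimal for pure privacy and polynomially small $\delta$.

**Proposition 7.** Fix $\varepsilon_0>0$ and $b\ge1$. Let $m=n/r$ be an integer tending to infinity, and let $\delta=m^{-b}$. There is an $(\varepsilon_0,0)$-DP algorithm of width $r$ whose shuffled version is $(\varepsilon,\delta)$-DP only if
$$\varepsilon\ge(1-o(1))(1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\,r\log(1/\delta)/n}.$$

*Proof.* Split $n$ bits into $m$ batches of size $r$, and release the OR of each batch by $\varepsilon_0$-randomized response. Compare the all-zero dataset with a dataset containing a single $1$.

After shuffling, the likelihood ratio is the average over batches of $u=e^{\varepsilon_0}$ for a reported $1$ and $\ell=e^{-\varepsilon_0}$ for a reported $0$. Under the all-zero dataset this equals $1+\mu Z$, where $Z$ is a standardized binomial variable and $\mu=(1-\ell)\sqrt{u/m}$. Privacy requires
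$$\delta\ge\mathbb E(1+\mu Z-e^\varepsilon)_+\ge\mu\Pr\big[Z>1+(e^\varepsilon-1)/\mu\big].$$
If $e^\varepsilon-1\le\mu\sqrt{y\log m}$ for a fixed $0<y<b$, then (F3) makes the right side at least $m^{-(1+y)/2-o(1)}$. This exceeds $m^{-b}$ for large $m$. Since $\mu\sqrt{\log m}\to0$, the claim follows. ∎

The crowd size (1) is also the correct parameter for each individual access pattern.

**Theorem 8 (The crowd size is exact).** Let $\mathcal H$ be any access pattern and let $0<\rho\le1$. If $\mathcal A$ follows $\mathcal H$ and is $(2,\rho)$-Rényi DP, then the advantage of $\mathcal A^{\mathrm{sh}}$ is at most
$$\sqrt{\frac{e^\rho-1}{m(\mathcal H)}}\le\frac43\sqrt{\frac{\rho}{m(\mathcal H)}}.$$
For some such algorithm on $n$ bits, the advantage is at least $\frac13\sqrt{\rho/m(\mathcal H)}$.

*Proof.* Let $w$ attain the maximum in (1), and write $m=m(\mathcal H)$.

For the upper bound, each $L_i$ is a martingale with $\operatorname{Var}L_{i,T}\le e^\rho-1$. Since $L_i$ is tied to seat $i$, Cauchy–Schwarz gives
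$$\Big(\sum_i(L_{i,t}-L_{i,t-1})\Big)^2\le\Big(\sum_{i\in S_t}w_i\Big)\sum_i\frac{(L_{i,t}-L_{i,t-1})^2}{w_i}.$$
The first factor on the right is at most $1$. Take expectations and sum over $t$. By orthogonality of martingale increments,
$$\chi^2(\bar P_a\|P_a)=\operatorname{Var}\Big(\frac1n\sum_iL_{i,T}\Big)\le\frac1{n^2}\sum_i\frac{e^\rho-1}{w_i}=\frac{e^\rho-1}m.$$
So (2) holds with $\eta=0$ and $\zeta=\frac12\sqrt{(e^\rho-1)/m}$, and Theorem 4 gives the bound.

For the lower bound, note that $w$ minimizes the convex function $\sum_i1/w_i$ subject to the linear constraints $\sum_{i\in S}w_i\le1$. There are therefore Lagrange multipliers $\lambda_S\ge0$ such that
$$\sum_{S\ni i}\lambda_S=w_i^{-2}\quad\text{for all }i,\qquad\sum_{i\in S}w_i=1\quad\text{whenever }\lambda_S>0.$$
Multiplying the first identity by $w_i$ and summing gives $\sum_S\lambda_S=\sum_i1/w_i=n^2/m$.

On input $x\in\{0,1\}^n$, release for each $S\in\mathcal H$ the value
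$$z_S=\sqrt{\rho\lambda_S}\sum_{i\in S}w_ix_i+g_S,$$
where the $g_S$ are independent standard Gaussians. This algorithm follows $\mathcal H$. Its output has the form $\sum_ix_ic_i+g$, where $c_i$ has nonnegative entries and $\|c_i\|^2=\rho w_i^2\sum_{S\ni i}\lambda_S=\rho$. Hence it is $(2,\rho)$-Rényi DP. The average $\bar c=\frac1n\sum_ic_i$ satisfies $\|\bar c\|^2=\rho\sum_S\lambda_S/n^2=\rho/m$.

Consider the event $\langle z,\bar c\rangle>0$. It has probability $1/2$ on the all-zero dataset. On a shuffled dataset with a single $1$, it has probability $\frac1n\sum_i\Phi(y_i)$, where $\Phi$ is the standard normal distribution function and $y_i=\langle c_i,\bar c\rangle/\|\bar c\|\in[0,1]$. On this interval $\Phi(y)\ge\frac12+\frac y3$. The $y_i$ have average $\|\bar c\|$, so the advantage is at least $\|\bar c\|/3$. ∎

### 3.2 Lower bounds for protocols of bounded width

Shuffling preserves the worst-case accuracy of an algorithm for any symmetric task. As in [EFM+19], amplification therefore turns central lower bounds into lower bounds for restricted protocols. We give the basic example.

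**Corollary 9.** Let $\mathcal A$ follow $\mathcal H$ and be $(\varepsilon_0,0)$-DP, with $0<\varepsilon_0\le1$. Suppose that on every input of $n$ bits, its transcript yields an estimate of their sum with error at most $\mathrm{err}$, with probability at least $3/4$. Then
$$2\,\mathrm{err}+1\ge\min\Big\{n,\ \frac{\sqrt{m(\mathcal H)}}{2.1\,\varepsilon_0}\Big\}.$$

*Proof.* A mean-one likelihood ratio in $[\ell,u]$ has variance at most $(u-1)(1-\ell)\le(1.05\,\varepsilon_0)^2$. By Theorem 8, the advantage of $\mathcal A^{\mathrm{sh}}$ is at most $1.05\,\varepsilon_0/\sqrt{m(\mathcal H)}$.

Let $j=\lfloor2\,\mathrm{err}\rfloor+1$. If $j>n$ we are done. Otherwise, accuracy implies that the shuffled outputs on datasets with sums $0$ and $j$ have total variation distance at least $1/2$. These datasets are $j$ adjacent steps apart, so $1.05\,j\varepsilon_0/\sqrt{m(\mathcal H)}\ge1/2$. ∎

Adding Laplace noise to the sums of $n/r$ disjoint batches gives error $O(\sqrt{n/r}/\varepsilon_0)$. Thus overlapping cohorts and repeated interaction cannot improve the order of this error, in the range where it lies between a large constant and $n$.

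## 4 Node Privacy of Anonymized Graphs

**Setup.** A $k$-uniform hypergraph is a dataset of arity $k$ with values in $\{-1,+1\}$, where $+1$ marks an edge. Fix a bias $\theta\in(0,1)$.

> **Algorithm 3**: Flip and anonymize
> 1. Independently for each $k$-set, report its sign with probability $(1+\theta)/2$, and the opposite sign otherwise.
> 2. Relabel the vertices by a secret uniform permutation, and publish the result.

Step 1 has width $k$, and it commutes in law with relabeling. Algorithm 3 is therefore the shuffled version of step 1. The party that relabels the vertices needs to see only noisy data.

Let $\Delta(\varepsilon)$ be the least $\delta$ for which step 1 alone is $(\varepsilon,\delta)$-node-DP. Let $\Delta^{\mathrm{sh}}(\varepsilon)$ be the same quantity for Algorithm 3.

**Theorem 10 (Privacy).** For all $\varepsilon\ge0$,
$$\Delta^{\mathrm{sh}}(\varepsilon)\ge\Delta(\log n+\varepsilon).$$
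For $0<\varepsilon\le0.6$ and $0<\delta\le1/e$ with $\varepsilon^2n>36k\log(1/\delta)$,
$$\Delta^{\mathrm{sh}}(\varepsilon)\le\delta+20\,\Delta\Big(\log n-\log\frac{36k\log(1/\delta)}{\varepsilon^2}\Big).$$

*Proof.* For the upper bound, apply Theorem 3(a) with $r=k$, $\;e^{\varepsilon_0}=\varepsilon^2n/(36k\log(1/\delta))$ and $\delta_0=\Delta(\varepsilon_0)$.

The lower bound adapts the union-bound argument that [CSU+19] gave for single messages. Put $d=\binom{n-1}{k-1}$, and let $B_\pm$ be the binomial law with $d$ trials and success probability $(1\pm\theta)/2$.

Adjacent hypergraphs differ in at most $d$ signs. The channel is symmetric, so the direction of each difference is irrelevant. A pair with fewer differences is a post-processing of a pair with $d$ differences. When all $d$ differences have the same direction, the number of reported edges among them is a sufficient statistic. Consequently,
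$$\Delta(y)=\max_{F\subseteq\{0,\dots,d\}}\big(B_+(F)-e^yB_-(F)\big).\tag{4}$$

Compare the empty hypergraph with the star consisting of all $k$-sets that contain vertex $1$. Consider the event that some vertex has reported degree in $F$, which does not depend on the labels. Its probability is at least $B_+(F)$ for the star, and at most $nB_-(F)$ for the empty hypergraph. Hence $B_+(F)\le ne^\varepsilon B_-(F)+\Delta^{\mathrm{sh}}(\varepsilon)$, and (4) gives the claim. ∎

**Corollary 11 (Sharp threshold).** Fix $b,c>0$, and take $k=2$ and $\theta=c\sqrt{(\log n)/n}$. Let $\varepsilon_n$ be the least $\varepsilon\ge0$ for which Algorithm 3 is $(\varepsilon,n^{-b})$-node-DP. Put $\kappa=2c^2+2c\sqrt{2b}$. Then
$$\varepsilon_n\le n^{-(1-\kappa)/2+o(1)}\quad\text{if }\kappa<1,\qquad\varepsilon_n\ge(\kappa-1-o(1))\log n\quad\text{if }\kappa>1.$$
The threshold is at $c=(\sqrt{1+b}-\sqrt b)/\sqrt2$.

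*Proof.* Under $B_+$, the privacy loss $\Lambda=\log(dB_+/dB_-)$ is $\log\frac{1+\theta}{1-\theta}$ times a sum of $n-1$ independent signs of mean $\theta$. Its mean is $(2c^2+o(1))\log n$, and its variance is $(4c^2+o(1))\log n$.

By (4), $\Delta(y)=\mathbb E(1-e^{y-\Lambda})_+$. This lies between $(1-1/e)\Pr[\Lambda>y+1]$ and $\Pr[\Lambda>y]$. So (F3) gives, for fixed $x>2c^2$,
$$\Delta(x\log n)=n^{-(x-2c^2)^2/(8c^2)+o(1)}.$$
The quantity $(x-2c^2)^2/(8c^2)$ is increasing in this range and equals $b$ at $x=\kappa$.

If $\kappa<1$, fix $x\in(\kappa,1)$. Use the upper bound of Theorem 10 with $\delta=n^{-b}/2$ and $\varepsilon^2=72\,n^{x-1}\log(1/\delta)$. For large $n$ it gives $\Delta^{\mathrm{sh}}(\varepsilon)\le\delta+20\Delta(x\log n)\le n^{-b}$.

If $\kappa>1$, fix $x$ with $\max(1,2c^2)<x<\kappa$. For large $n$, the lower bound gives $\Delta^{\mathrm{sh}}((x-1)\log n)\ge\Delta(x\log n)>n^{-b}$.

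In both cases, let $x$ tend to $\kappa$. ∎

With the names attached, the same computation gives a privacy parameter of $(\kappa+o(1))\log n$ for every $c$. Below the threshold, anonymity thus turns a diverging parameter into a polynomially small one.

The release remains informative in that range. The following estimate is the usual accuracy bound for randomized response on cuts (compare [GRU12]), which we include for completeness.

**Proposition 12 (Utility).** Take $k=2$ and $\theta=c\sqrt{(\log n)/n}<1$. Let $A$ be the $0/1$ adjacency matrix of the input after the secret relabeling, and let $Y$ be the published signs. Put $\hat A_{ij}=(1+Y_{ij}/\theta)/2$ for $i\ne j$, and $\hat A_{ii}=0$. With probability at least $1-e^{-n}$,
$$\max_{I,J\subseteq[n]}\Big|\sum_{i\in I,\,j\in J}(\hat A_{ij}-A_{ij})\Big|\le\frac{2n^2}{c\sqrt{\log n}}.$$

*Proof.* Condition on the permutation and fix $I,J$. Grouped by unordered pairs, the sum has at most $n^2/2$ independent mean-zero terms. Each lies in an interval of length at most $2/\theta$. By Hoeffding's inequality, the absolute value of the sum exceeds $2n^{3/2}/\theta$ with probability at most $2e^{-4n}$. Take a union bound over the $4^n$ choices of $(I,J)$. ∎

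For scale, $1/\sqrt{\log n}$ is the order of the minimax error for estimating an arbitrary graphon in cut distance from an $n$-vertex sample, even without privacy [KV19].

## 5 Discussion and Future Work

The guarantee that anonymity provides is governed by how many people can affect one release. Given the privacy of the whole transcript, the number of releases and the way they overlap change the bound by at most a constant factor. Persistent pseudonyms can therefore be credited in the privacy analysis of systems that are far from local.

Two assumptions remain essential to our proof. The permutation must be uniform and secret, and in an adaptive protocol someone must route each request to the holders of the right pseudonyms. In addition, releases must not share hidden randomness in a way that increases their width, as Remark 1 shows.

The graph mechanism uses heavy noise, and its accuracy guarantee is useful only for dense graphs. Algorithms for sparse graphs often release a function of an entire neighborhood. Such a release can be sensitive to every seat, so Theorem 3 need not help. Theorem 4 still applies, and may be a useful starting point.

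Finally, the matching example in Theorem 8 uses Gaussian noise. We have not determined whether $m(\mathcal H)$ is exact for every access pattern under pure privacy. We also do not know whether overlap changes the best leading constant in Theorem 3(a).

## References

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[BDK07] L. Backstrom, C. Dwork, J. Kleinberg. Wherefore art thou R3579X? Anonymized social networks, hidden patterns, and structural steganography. WWW 2007.

[BEM+17] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.

[BKM+20] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. NeurIPS 2020.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CGH+25] C. A. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.

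[CGST24] C. A. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. arXiv:2310.15526.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[Fel68] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

[FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

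[FMT23] V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023; corrected version arXiv:2208.04591.

[GLSS15] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.

[GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[IMC22] J. Imola, T. Murakami, K. Chaudhuri. Differentially private triangle and 4-cycle counting in the shuffle model. CCS 2022.

[KNRS13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[KV19] O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. *Probability Theory and Related Fields*, 2019.

[Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

[NS09] A. Narayanan, V. Shmatikov. De-anonymizing social networks. IEEE S&P 2009.

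[TL26] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

[WXY22] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 2022.
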